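\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\av}{\mathrm{a}}
\DeclareMathOperator{\sign}{sign}

\title{A Short Energy Proof for Data-Driven Second-Order\\
Sliding Mode Control with a Dominant Gain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the guarantees for the
data-driven adaptive second-order sliding mode controller of Samari, Incremona,
Ferrara and Lavaei. When their data-dependent matrix inequality is feasible,
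evaluating it at one vector shows that the upper dynamics are input-to-state
stable. Once the adaptive gain dominates the uncertainty, one energy inequality
shows that the sliding manifold is reached in finite time. Together these give
the original ultimate bound, with unchanged constants and without citing a
sliding mode convergence theorem. As in the original work, the differentiator is
taken to be exact and the closed loop to be well posed. Dominance of the gain is
a hypothesis here, whereas the original proof asserts that adaptation always
produces it. We show by an example that this assertion is false, and we prove
that a large enough initial gain ensures dominance on any prescribed bounded set
of initial conditions.
\end{abstract}

\section{Introduction}\label{sec:intro}

Sliding mode control removes a matched disturbance by forcing a chosen output,
the \emph{sliding variable}, to vanish in finite time. The suboptimal
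second-order algorithm of \citet{BFU98} does this with a continuous input. Its
relay acts on the derivative of the input and switches when the sliding variable
passes half of its latest extremal value. \citet{ICF16} let the relay amplitude
grow online, obtaining adaptive suboptimal second-order sliding mode (ASSOSM)
controllers.

When no model is available, the sliding variable has to be designed from
measurements. Suitable tools for noisy data include the matrix S-lemma
\citep{vWCM22}, Petersen's lemma \citep{BDT22}, and sum-of-squares conditions
for stabilization \citep{GDT22} and input-to-state stabilization \citep{CBD24}
of polynomial systems. \citet{SIFL25} join these two lines of work. Their
Theorem~1 turns noisy data into a virtual feedback that makes the first $n-1$
states input-to-state stable (ISS). Their Theorem~2 states that an ASSOSM
controller enforces this feedback in finite time, so that trajectories are
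semiglobally ultimately bounded (S-GUB).

Their proof of the first theorem passes through a closed-loop representation,
three auxiliary block matrices and the S-procedure. Their proof of the second
takes its main step, finite-time reaching, from \citet{BFU98} and \citet{ICF16}.
The standard proof of that step, for a constant gain, follows worst-case
parabolas through the phase plane. It computes switching velocities, stopping
points and travel times, and finds that the extremal values contract; see
\citet[Sections~3.2--3.3]{RPU23} for a recent account that covers an extended
algorithm. Another approach to relay controllers constructs strict Lyapunov
functions by a generalization of Zubov's method \citep{PP12}.

\medskip
\noindent\textbf{Central Contribution.} We prove the chain from the data to the
ultimate bound using elementary calculus alone.
\begin{enumerate}
\item[\textit{(i)}] Theorem~1 of \citet{SIFL25} is obtained in full from a
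single evaluation of a quadratic form (Theorem~\ref{thm:iss}).
\item[\textit{(ii)}] For a dominant gain, the phase-plane computations are
replaced by one inequality: between two stops, the energy of the sliding variable
cannot triple (Lemma~\ref{lem:reach}). The same inequality handles a growing
gain and an arbitrary starting velocity.
\item[\textit{(iii)}] The sliding variable is absorbed into the unmatched
disturbance. The inequality of Theorem~\ref{thm:iss} then serves unchanged both
before and after the manifold is reached (Theorem~\ref{thm:main}).
\end{enumerate}

The scope of Theorem~\ref{thm:main} needs a comment. The original statement
refers to an instant $t_d$ at which the gain passes a threshold. We prove its
conclusions whenever this instant exists. The original proof also asserts that
the adaptation law always produces such an instant. That assertion is false, and
so is the theorem if it is read as covering every tuning
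(Section~\ref{sec:example}). The semiglobal claim, that a successful tuning
exists for each bounded set of initial conditions, is true.
Corollary~\ref{cor:semi} proves it without the a priori bound on the uncertainty
that the original assumes. Throughout, we keep the original hypotheses of an
exact differentiator and a well-posed closed loop. Stability is understood to
include the controller state (Remark~\ref{rem:stab}).

Several ingredients are borrowed. The test vector in \textit{(i)} already occurs
in \citet{SIFL25}, so that proof condenses theirs. Contracting the extremal
values and summing a geometric series is the plan of \citet{BFU98}. Mechanical
energy is a familiar tool for the twisting controller \citep{Orlov05}, and
dividing an energy by a monotone stiffness is the classical Sonin--P\'olya
device \citep[Section~7.31]{Szego75}. Our simplification comes from centering
this normalized energy at the switching level of the suboptimal algorithm.

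\medskip
\noindent\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean norm, $I$ for
an identity matrix, $\preceq$ for the semidefinite order, and $\star$ for a block
determined by symmetry. The extreme eigenvalues of a symmetric matrix are
$\lambda_{\min}$ and $\lambda_{\max}$. Differential relations hold almost
everywhere, and $\sign(0)$ may take any value in $[-1,1]$.

\section{Problem Formulation}\label{sec:problem}

\subsection{System Description}
The plant, the data and the controller are those of \citet{SIFL25}.

\begin{definition}
The plant has state $x=(x_r,x_n)\in\R^{n-1}\times\R$, input $u\in\R$, and dynamics
\begin{equation}\label{eq:sys}
\dot x_r=\mathcal A\mathcal M(x_r)+\av x_n+d_r,\qquad
\dot x_n=f(x)+b_nu+d_n .
\end{equation}
Here $\mathcal M(x_r)=\Omega(x_r)x_r$ is a known vector of nonconstant monomials,
and $\Omega$ is a polynomial matrix. The matrix $\mathcal A$, the vector $\av$,
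the number $b_n>0$ and the $C^1$ function $f$, with $f(0)=0$, are unknown. The
first equation is called the \emph{upper dynamics}.
\end{definition}

\begin{assumption}\label{as:dist}
The disturbances are $C^1$, with $\|d_r\|\le\bar d_1$, $\|\dot d_r\|\le\bar d_2$,
$|d_n|\le\bar d_3$ and $|\dot d_n|\le\bar d_4$ at all times. Only $\bar d_1$ is
known.
\end{assumption}

\subsection{Design Approach}
One first chooses a polynomial $\varphi$ such that the virtual feedback
$x_n=\varphi(x_r)$ makes the upper dynamics ISS. The input is then used to bring
the sliding variable
\begin{equation}\label{eq:sigma}
\sigma=x_n-\varphi(x_r)
\end{equation}
to zero. Our task is to justify both stages directly.

\begin{problem}
Starting from a feasible data-dependent condition and a dominant gain, prove that
$\sigma$ vanishes after a finite time, and bound $\limsup_{t\to\infty}\|x(t)\|$
independently of $d_n$.
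\end{problem}

\section{Data-Driven Framework}\label{sec:solution}
Section~\ref{sub:iss} treats the virtual feedback, and Section~\ref{sub:sm}
treats the full closed loop.

\subsection{Analysis of the Data-Driven Sliding Variable}\label{sub:iss}
An experiment provides $\mathcal T$ samples. Let the columns of $\mathcal G$ be
the samples of $[\,x_n\;\;\mathcal M(x_r)^\top]^\top$, and let those of
$\mathcal O^+$ be the corresponding finite-difference approximations of
$\dot x_r$. By \eqref{eq:sys},
\begin{equation}\label{eq:data}
\mathcal O^+=\mathcal S\mathcal G+\mathcal D-\Psi,\qquad
\mathcal S:=[\,\av\;\;\mathcal A\,],
\end{equation}
where $\mathcal D$ holds the unknown samples of $d_r$ and $\Psi$ holds the unknown
approximation errors.

\begin{assumption}\label{as:noise}
A matrix $\gamma$ with $\Psi\Psi^\top\preceq\gamma\gamma^\top$ is known.
\end{assumption}

\begin{theorem}\label{thm:iss}
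Let Assumptions~\ref{as:dist} and~\ref{as:noise} hold. Let
$\kappa,\varkappa,\epsilon>0$, and set
$\mathcal Y:=(1+\varkappa)\bar d_1^{\,2}\mathcal T I+(1+1/\varkappa)\gamma\gamma^\top$.
Suppose that a matrix $\mathcal Q\succ0$, a polynomial row vector $\mathcal K$ and
a polynomial $\varpi\ge0$ satisfy, at every $x_r$,
\begin{equation}\label{eq:lmi}
\begin{bmatrix}
\epsilon I+\kappa\mathcal Q-\varpi\,(\mathcal O^+\mathcal O^{+\top}-\mathcal Y)&
\begin{bmatrix}\mathcal K\\ \Omega\mathcal Q\end{bmatrix}^{\top}
+\varpi\,\mathcal O^+\mathcal G^\top\\[3mm]
\star&-\varpi\,\mathcal G\mathcal G^\top
\end{bmatrix}\preceq0 .
\end{equation}
Put $\mathcal P:=\mathcal Q^{-1}$, $\varphi(x_r):=\mathcal K(x_r)\mathcal Px_r$ and
$F:=\mathcal A\mathcal M+\av\varphi$. Then $V(x_r):=x_r^\top\mathcal Px_r$ is an ISS
Lyapunov function for $\dot x_r=F(x_r)+d$. That is, for all $x_r,d\in\R^{n-1}$, one
has $\lambda_{\min}(\mathcal P)\|x_r\|^2\le V\le\lambda_{\max}(\mathcal P)\|x_r\|^2$
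and
\begin{equation}\label{eq:iss}
\frac{\partial V}{\partial x_r}\,(F+d)\le-\kappa V+\frac1\epsilon\|d\|^2 .
\end{equation}
\end{theorem}

\begin{proof}
The eigenvalue bounds are immediate. Let $y:=\mathcal Px_r$, so that
$\mathcal Ky=\varphi$ and $\Omega\mathcal Qy=\mathcal M$. Evaluating the quadratic
form of \eqref{eq:lmi} at $(y,\mathcal S^\top y)$ gives
\[
\epsilon\|y\|^2+\kappa V+2y^\top F
\le\varpi\big(\|(\mathcal O^+-\mathcal S\mathcal G)^\top y\|^2-y^\top\mathcal Yy\big).
\]
The right side is nonpositive by \eqref{eq:data}, because
\[
\|(\mathcal D-\Psi)^\top y\|^2
\le(1+\varkappa)\|\mathcal D^\top y\|^2+(1+1/\varkappa)\|\Psi^\top y\|^2
\le y^\top\mathcal Yy .
\]
Adding $2y^\top d\le\epsilon\|y\|^2+\|d\|^2/\epsilon$ yields \eqref{eq:iss}.
\end{proof}

By \eqref{eq:sigma}, every trajectory of the plant obeys
$\dot x_r=F+(d_r+\av\sigma)$. Hence \eqref{eq:iss} gives
\begin{equation}\label{eq:cascade}
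\dot V\le-\kappa V+\frac1\epsilon\|d_r+\av\sigma\|^2 ,
\end{equation}
whether or not the trajectory is on the manifold $\sigma=0$.

\subsection{Analysis of the ASSOSM Controller}\label{sub:sm}
The controller starts at time $t_0$. Call $t$ a \emph{rest instant} if
$\dot\sigma(t)=0$. The stored extremal value $m(t)$ is the value of $\sigma$ at the
last rest instant in $[t_0,t]$, or $\sigma(t_0)$ if there is none. As usual for
this algorithm, horizontal inflection points count as extremal
\citep[Section~2]{RPU23}. Let $\Theta$ be the largest value stored so far. The
ASSOSM law is
\begin{equation}\label{eq:ctrl}
\dot u=-\Upsilon\sign\Big(\sigma-\frac m2\Big),\qquad
\dot\Upsilon=
\begin{cases}
\eta_1|\sigma|+\eta_2|\dot\sigma|,&|\sigma|>|\Theta|,\\
0,&\text{otherwise},
\end{cases}
\end{equation}
with design parameters $\eta_1,\eta_2>0$ and $\Upsilon(t_0)\ge0$. In an
implementation, $\dot\sigma$ comes from the differentiator of \citet{Levant98}.
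The original theorem assumes that the differentiator has converged by $t_0$ and
that the reaching phase is well defined. We use these hypotheses in the following
form.

\begin{assumption}\label{as:ideal}
The differentiator is exact for $t\ge t_0$. The closed loop is well posed: locally
absolutely continuous solutions $(x,u,\Upsilon)$ exist, and a solution that is
bounded on a finite interval can be continued beyond it.
\end{assumption}

Differentiating \eqref{eq:sigma} gives $\dot\sigma=b_nu+g(t,x)$, where
\begin{equation}\label{eq:g}
g:=f+d_n-\frac{\partial\varphi}{\partial x_r}\,(\mathcal A\mathcal M+\av x_n+d_r).
\end{equation}
With $\Delta:=\frac{d}{dt}g(t,x(t))$ and the nondecreasing gain $U:=b_n\Upsilon$, we
obtain
\begin{equation}\label{eq:aux}
\ddot\sigma=\Delta-U\sign\Big(\sigma-\frac m2\Big).
\end{equation}

The idea of the next lemma is as follows. Released from rest at $m$, the variable
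$\sigma$ swings across the level $m/2$. To arrive at $-m$, it would have to triple
its distance from that level. A perturbation smaller than $U/2$ cannot supply the
energy for this.

\begin{lemma}\label{lem:reach}
Let $\delta\in[\frac13,\frac12)$. Suppose that a closed-loop solution has
$U(t_d)>0$ and satisfies the dominance condition
\begin{equation}\label{eq:dom}
|\Delta|\le\delta U
\end{equation}
on an interval $J=[t_d,t_1)$, where $t_1\le\infty$. Set
\[
q:=\frac{\delta}{1-\delta}\in[\tfrac12,1),\qquad
B:=\frac{2\dot\sigma(t_d)^2}{U(t_d)}+3|\sigma(t_d)|+2|m(t_d)|,\qquad
\theta:=\frac{12}{1-\sqrt q}\sqrt{\frac{B}{U(t_d)}} .
\]
Then $|\sigma|\le B$ and $\dot\sigma^2\le3BU$ on $J$, and $\sigma(t)=0$ for all
$t\in J$ with $t\ge t_d+\theta$.
\end{lemma}

\begin{proof}
An \emph{arc} is a maximal subinterval of $J$ on which $\dot\sigma\ne0$. Its left
endpoint is either $t_d$ or a rest instant.

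\emph{Energy.} On an arc with left endpoint $a$, the value $m$ is constant and
$e:=\sigma-m/2$ is strictly monotone. By \eqref{eq:aux},
\[
H:=\frac{\dot e^2}{2U}+|e|
\qquad\text{satisfies}\qquad
\dot H=\frac{\dot e\,\Delta}{U}-\frac{\dot e^2\,\dot U}{2U^2}\le\delta|\dot e| .
\]
Hence $H(t)-H(a)\le\delta|e(t)-e(a)|\le\delta\,(H(t)+H(a))$, that is,
\begin{equation}\label{eq:energy}
H(t)\le(1+2q)H(a)\le3H(a).
\end{equation}

\emph{Contraction.} Let $a\in J$ be a rest instant and $\mu:=\sigma(a)$, so that
$H(a)=|\mu|/2$. If $\mu=0$, then \eqref{eq:energy} shows that no arc starts at $a$.
Otherwise assume $\mu>0$, by symmetry. Just after $a$, both $\sigma$ and $m$ are
close to $\mu$, so $\ddot\sigma<0$ and a decreasing arc starts at $a$. Its speed
grows while $\sigma>\mu/2$, so it can only stop at a value
$\sigma\le\mu/2\le q\mu$. Also, \eqref{eq:energy} gives
$\sigma\ge\mu/2-H\ge-q\mu$. Thus $|\sigma|\le|\mu|$ along the arc, and
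$|\sigma|\le q|\mu|$ when it stops.

It follows that
\begin{equation}\label{eq:trap}
|\sigma(t)|\le|\sigma(a)|\qquad\text{for every rest instant $a\in J$ and all $t\ge a$ in $J$.}
\end{equation}
Indeed, $t\mapsto\max_{[a,t]}|\sigma|$ is locally constant on arcs, and its
increments at a rest instant are $o(h)$ over a time $h$. Its derivative is therefore
zero everywhere.

\emph{Bounds.} If $t_d$ is not a rest instant, then on the initial arc both $H$ and
$|\sigma|$ are at most $3H(t_d)+|m(t_d)|/2\le B$. In either case, \eqref{eq:trap}
gives $|\sigma|\le B$ on $J$. By \eqref{eq:energy}, $H\le3B/2$ on every arc, and so
$\dot\sigma^2\le3BU$.

\emph{Time.} An arc has at most two pieces on which $e$ has a fixed sign. On each,
$|\dot\sigma|$ changes monotonically at a rate of at least $U(t_d)/2$, so $\sigma$
travels at least $U(t_d)h^2/4$ in time $h$. An arc on which $|\sigma|\le M$
therefore lasts at most $2\sqrt{8M/U(t_d)}\le6\sqrt{M/U(t_d)}$. Follow the
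consecutive arcs from $t_d$. For them we may take $M=B,B,qB,q^2B,\dots$, so their
total duration is at most $\theta$. Either they exhaust $J$, or they end or
accumulate at a rest instant where $\sigma=0$. From that instant on, $\sigma=0$ by
\eqref{eq:trap}.
\end{proof}

For a maximal solution on $[t_0,T)$, let $t_r\in[t_0,T]$ be the least time such
that $\sigma\equiv0$ on $[t_r,T)$. The \emph{reaching phase} is $[t_0,t_r)$; we do
not assume that it is finite. The original theorem supposes that
$|\Delta|\le\bar\Delta$ during this phase, for an unknown constant $\bar\Delta$ that
depends on the bounded set of initial conditions. It denotes by $t_d$ an instant at
which
\begin{equation}\label{eq:gain}
\Upsilon(t_d)>\max\Big\{\frac{\bar\Delta}{\underline\Lambda},\,
\frac{4\bar\Delta}{3\underline\Lambda-\bar\Lambda}\Big\},
\qquad\text{where }0<\underline\Lambda\le b_n\le\bar\Lambda<3\underline\Lambda .
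\end{equation}
Since $3\underline\Lambda-\bar\Lambda\le2b_n$, this implies $U(t_d)>2\bar\Delta$. As
$U$ is nondecreasing, \eqref{eq:dom} then holds on $[t_d,t_r)$ with
$\delta=\max\{\frac13,\bar\Delta/U(t_d)\}$.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:dist}--\ref{as:ideal} and condition \eqref{eq:lmi} hold, and
consider a maximal solution of \eqref{eq:sys}, \eqref{eq:ctrl}. Suppose that
$|\Delta|\le\bar\Delta$ during the reaching phase and that \eqref{eq:gain} holds at
some instant $t_d$. More generally, it suffices that $U(t_d)>0$ and that
\eqref{eq:dom} holds on $[t_d,t_r)$ for some $\delta\in[\frac13,\frac12)$. With $B$
and $\theta$ as in Lemma~\ref{lem:reach}, the following hold.
\begin{enumerate}
\item[(a)] The solution exists for all $t\ge t_0$, the state $x$ is bounded, and
$t_r\le t_d+\theta$. After $t_r$, one has $\sigma=\dot\sigma=0$ and
$x_n=\mathcal K(x_r)\mathcal Px_r$.
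\item[(b)] The state obeys the ultimate bound
\begin{equation}\label{eq:ub}
\limsup_{t\to\infty}\|x(t)\|\le\sqrt{R_r^2+R_n^2},\qquad
R_r:=\frac{\bar d_1}{\sqrt{\kappa\epsilon\lambda_{\min}(\mathcal P)}},\quad
R_n:=\sup_{\|x_r\|\le R_r}|\varphi(x_r)| .
\end{equation}
\item[(c)] If $d_r\equiv0$, then $x(t)\to0$. Moreover, $\sup_{t\ge t_d}\|x(t)\|$
tends to zero with $\|x_r(t_d)\|+B$, uniformly over such solutions.
\end{enumerate}
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:reach} on $[t_d,t_r)$, if this interval is nonempty. Since
$\sigma\equiv0$ on $[t_r,T)$ and $t_r$ is minimal, we get $t_r\le t_d+\theta$, and
the bounds $|\sigma|\le B$ and $\dot\sigma^2\le3BU$ hold on all of $[t_d,T)$. On that
interval, \eqref{eq:cascade} and \eqref{eq:sigma} give
\begin{equation}\label{eq:bounded}
V\le\max\Big\{V(x_r(t_d)),\,\frac{(\sup_t\|d_r\|+\|\av\|B)^2}{\kappa\epsilon}\Big\},
\qquad |x_n|\le|\varphi(x_r)|+B .
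\end{equation}
So $x$ is bounded. Next, $\dot U\le b_n(\eta_1B+\eta_2\sqrt{3BU})$. Hence $U$,
$\dot\sigma$ and $u=(\dot\sigma-g)/b_n$ are bounded on finite intervals, and
$T=\infty$. This proves (a).

After $t_r$, inequality \eqref{eq:cascade} holds with $\sigma=0$, so
$\limsup_{t\to\infty}V\le\sup_t\|d_r\|^2/(\kappa\epsilon)$. Since $x_n=\varphi(x_r)$
and $\varphi$ is continuous with $\varphi(0)=0$, this gives (b) and the convergence
in (c). The rest of (c) is \eqref{eq:bounded} with $d_r\equiv0$.
\end{proof}

This completes the proof of the main result. The same lemma also shows that its
hypotheses on $\Delta$ and $t_d$ can always be met by tuning, which is the S-GUB
property.

\begin{corollary}\label{cor:semi}
Let Assumptions~\ref{as:dist}--\ref{as:ideal} and condition \eqref{eq:lmi} hold. For
every bounded set of initial values $(x(t_0),u(t_0))$ there is a number
$\Upsilon^*$, depending also on the plant, the design and
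$\bar d_1,\dots,\bar d_4$, with the following property. If
$\Upsilon(t_0)\ge\Upsilon^*$, then (a)--(c) hold with $t_d=t_0$ and
$\delta=\frac13$, for all these initial values, all admissible disturbances and all
$\eta_1,\eta_2>0$.
\end{corollary}

\begin{proof}
Let $B_0$ bound $2\dot\sigma(t_0)^2+5|\sigma(t_0)|$ over these initial values and
disturbances, so that $B\le B_0$ whenever $U(t_0)\ge1$. As long as
$|\sigma|\le B_0$, inequality \eqref{eq:cascade} keeps $x$ in a ball that does not
depend on the gain. On this ball, $\dot x_r$ and the partial derivatives of $g$ are
bounded. Since $\dot x_n=\dot\sigma+\frac{\partial\varphi}{\partial x_r}\dot x_r$, we
get $|\Delta|\le c\,(1+|\dot\sigma|)$ there, with $c$ independent of the gain.

Choose $\Upsilon^*\ge1/b_n$ such that $c\,(1+\sqrt{3B_0U})\le U/4$ for all
$U\ge b_n\Upsilon^*$. Then $|\Delta|\le U/4$ at $t_0$. Suppose that the continuous
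function $|\Delta|/U$ first reaches $1/3$ at $t_1$. Lemma~\ref{lem:reach} on
$[t_0,t_1)$ gives $|\sigma|\le B_0$ and $\dot\sigma^2\le3B_0U$. Hence
$|\Delta|/U\le1/4$ on $[t_0,t_1)$, contradicting continuity at $t_1$. So
\eqref{eq:dom} holds throughout, and Theorem~\ref{thm:main} applies.
\end{proof}

\begin{remark}\label{rem:stab}
For $d_r\equiv0$, part (c) and Corollary~\ref{cor:semi} give semiglobal asymptotic
stability: $x$ converges to zero, and it stays small if $x(t_0)$ and
$\dot\sigma(t_0)$ are small. The controller state enters through
$\dot\sigma(t_0)$, and it cannot be left out. At $x=0$ one has
$\dot x_n=b_nu+d_n$, so the state leaves the origin unless the input already cancels
$d_n$.
\end{remark}

\section{A Counterexample without Gain Dominance}\label{sec:example}
This section is not needed for the proofs above. It shows that feasibility of
\eqref{eq:lmi} and boundedness of $\Delta$ do not force the law \eqref{eq:ctrl} to
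reach \eqref{eq:gain}, contrary to Remark~9 and the proof of Theorem~2 in
\citet{SIFL25}. Consider
\[
\dot x_1=-x_1+x_2+d_1,\qquad \dot x_2=u+d_2,\qquad
\mathcal M(x_1)=x_1,\qquad \bar d_1=0.1 .
\]
The undisturbed experiment with $u\equiv1$ and $x(t)=(t,1+t)$, sampled at $t=0,1$,
has exact forward differences. It gives
$\mathcal G=\left[\begin{smallmatrix}1&2\\0&1\end{smallmatrix}\right]$,
$\mathcal O^+=[\,1\;\;1\,]$ and $\gamma=0$. Take $\mathcal K=0$,
$\mathcal Q=\varkappa=1$, $\kappa=\epsilon=0.4$ and $\varpi=5$. The quadratic form of
\eqref{eq:lmi} at $(y,w_1,w_2)$ is $-(3y-5w_1-2w_2)^2-w_2^2$, so the condition holds.
Here $\sigma=x_2$, and $|\Delta|=|\dot d_2|\le\bar d_4$ along every solution. The
right side of \eqref{eq:ub} equals $1/4$.

Fix any $\eta_1,\eta_2>0$ and any initial gain $U_0:=\Upsilon(t_0)>0$. Let $s$ start
from rest at $s(t_0)=1$ and follow
\[
\ddot s=-U_0\sign\big(s-\tfrac12\big)-\tfrac34U_0(1-s^2).
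\]
As a function of $s$, the right side is at most $-U_0$ on $(\frac12,1]$ and at least
$U_0/4$ on $[-1,\frac12)$. Its integral over $[-1,1]$ is
$-\frac12U_0+\frac32U_0-U_0=0$. Hence $s$ decreases and comes to rest exactly at
$-1$, after a finite time $h$. Put $p:=-\frac34U_0(1-s^2)$ on $[t_0,t_0+h]$, and
extend both functions by $s(t+h)=-s(t)$ and $p(t+h)=-p(t)$.

The function $p$ is continuous and periodic with mean zero. Thus $d_1\equiv0$ and
$d_2(t):=\int_{t_0}^tp$ satisfy Assumption~\ref{as:dist}, with
$\bar d_4=\frac34U_0$. For these disturbances and $u(t_0)=0$, the closed loop has a
solution with $\sigma=s$ and $\Upsilon\equiv U_0$. Indeed, its stored values
alternate between $1$ and $-1$, so $|\sigma|\le1=|\Theta|$ and the adaptation never
starts. If $\Upsilon(t_0)=0$, the same is true of the undisturbed solution with
$\sigma\equiv1$.

These solutions exist for all time and have bounded $\ddot\sigma$, as the
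differentiator requires. Yet they never enter a sliding mode, and
$\limsup_{t\to\infty}\|x(t)\|\ge1>1/4$. A hypothesis on the gain is therefore
necessary in Theorem~\ref{thm:main}.

\section{Conclusion}
With a feasible data condition, an exact differentiator, a well-posed closed loop
and a dominant gain, the guarantees of \citet{SIFL25} follow from two scalar
inequalities: \eqref{eq:cascade} for the upper dynamics and \eqref{eq:energy} for
the sliding variable. The initial gain can be chosen to ensure dominance on any
bounded set, but the adaptation law alone does not ensure it.
Lemma~\ref{lem:reach} applies to any locally absolutely continuous nondecreasing
gain, so it may be useful in designing laws that also react to sustained
oscillations.

\end{document}
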